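\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Egood}{\mathcal{E}_{\mathrm{good}}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\GOE}{\mathrm{GOE}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Vhat}{\widehat{V}}
\theoremstyle{plain}
\newtheorem{mainthm}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{obs}{Observation}[section]

\title{\Large\bf A Short Proof of the Tight Query Complexity Lower Bound for PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simchowitz, El Alaoui and Recht proved that approximating the top $r$-dimensional eigenspace of a symmetric $d\times d$ matrix with eigengap $g$ takes $\Omega(r\log d/\sqrt g)$ adaptive matrix-vector queries. We give a short proof of their theorem at full strength: it covers every rank, needs only $d\ge\mathrm{poly}(r,1/g)$, and bounds the success probability by $e^{-\sqrt d}$.

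The hard instance is a deformed Wigner matrix $M=W+\lambda UU^\top$, and the proof rests on two lemmas. In the basis of the queries, the lower triangular part of $W$ is nearly an isometry. And $U$ nearly equals $\lambda WU$ on any low-dimensional subspace computed from $M$. Together these show that one query multiplies the overlap with $U$ by at most $\lambda$, up to a small additive error, in all directions at once. The first lemma also locates the top eigenvalues of $M$. The only outside inputs are textbook bounds on nets and on norms of Gaussian matrices.
\end{abstract}

\section{Introduction}

How many products $v\mapsto Mv$ does it take to find the leading eigenspace of a symmetric matrix $M\in\R^{d\times d}$? Block Krylov methods use about $r\log d/\sqrt g$ products for rank $r$ and eigengap $g$~\cite{MM15}. Simchowitz, El Alaoui and Recht~\cite{SER18} showed that no randomized adaptive algorithm does better. The factor $\log d$ is of particular interest, since it separates PCA from convex optimization, where first-order methods have dimension-free rates.

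The purpose of this paper is to give a simple proof of their theorem. Write $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values of $M$, and let $\gap_r(M):=1-\sigma_{r+1}(M)/\sigma_r(M)$ and $|M|:=(M^2)^{1/2}$.

\begin{mainthm}[Main Theorem]\label{thm:main}
There is a universal constant $C_0$ with the following property. Let $r\ge1$, $g\in(0,1/2]$ and $d\ge C_0(r/g)^{12}$. Then there is a distribution on symmetric $d\times d$ matrices $M$, all with $\gap_r(M)\ge g/3$, under which any randomized adaptive algorithm making
\[
T\le\frac{r\log d}{72\sqrt g}
\]
queries has probability at most $e^{-\sqrt d}$ of returning $\Vhat\in\R^{d\times r}$ with orthonormal columns and $\langle\Vhat,|M|\Vhat\rangle\ge(1-\frac g{12})\sum_{i=1}^r\sigma_i(M)$.
\end{mainthm}

This is Theorem 1 of~\cite{SER18}, with its constants made explicit as $c_1=1/72$ and $c_2=1/2$.

\paragraph{New Techniques}
As in~\cite{SER18}, we take $M=W+\lambda UU^\top$ with $W$ a Gaussian Wigner matrix. Two things must be shown: the queries gain overlap with the plant $U$ slowly, and $M$ has an eigengap already in polynomial dimension.

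For the first, the original proof develops data-processing inequalities for unnormalized measures and bounds truncated moments of the likelihood ratio of the transcript. It runs a recursion on thresholds in rank one, and lifts this to rank $r$ by conditioning, binning and covering. We replace all of this by the two approximate identities
\begin{equation}\label{eq:idea}
\Pi_kU\;\approx\;\lambda\,\Pi_kWU\;\approx\;\lambda\,\Pi_kS\,\Pi_{k-1}U .
\end{equation}
Here $\Pi_k$ projects onto the first $k$ queries, and $S$ is the strictly lower triangular part of the queried columns of $W$, which has norm about $1$. The first identity is the main new step. It comes from one translation of $U$ in the joint density of $(M,U)$, followed by Markov's inequality. It holds even for an algorithm that sees all of $M$, so adaptivity plays no part in its proof. The second identity uses only that each query exposes a fresh Gaussian vector. Both hold in operator norm, so there is no separate rank-one case.

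For the eigengap, the original proof establishes finite sample convergence of the Stieltjes transform and a Hanson--Wright inequality on the Stiefel manifold. We instead reuse $S$: for a suitable query sequence, the columns of the geometric sum $\sum_\ell(S/\lambda)^\ell U$ are approximate eigenvectors of $M$ with eigenvalue $\lambda+1/\lambda$.

\paragraph{Related Work}
The closest work is~\cite{SER18}, which contains the only earlier proof of the full theorem that we know of. From it we keep the deformed Wigner instance, the reduction to estimating $U$, the conditional law of the responses (their Lemma 3.4), and the determinant potential that produces the factor $r$ (their Lemma 5.1). Our plant is Gaussian rather than uniform on the Stiefel manifold, a choice made for $r=1$ in~\cite{Sim18}.

Two other methods give related bounds. Chewi et al.~\cite{CDLLN24} reduce adaptive algorithms to block Krylov methods. This yields $\Omega(\log d/\sqrt g)$ in rank one~\cite{BN23}, and sharp bounds for linear systems~\cite{DEM26,Sha26}. That reduction trades $T$ queries for about $T$ starting vectors, so a lower bound on Krylov depth does not recover the factor $r$. The Wishart method of Braverman et al.~\cite{BHSW20}, extended to higher rank by Zhang et al.~\cite{Z26}, captures the polynomial dependence on rank and accuracy, but not the factor $\log d$.

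Our tools have classical antecedents. Exposing a Gaussian matrix one adaptive column at a time underlies Trotter's tridiagonalization~\cite{Tro84} and the analysis of approximate message passing~\cite{Bol14,MW22}. The translation argument is an exponential form of the fact that a score function has mean zero; the same density ratio appears in the Bobrovsky--Zakai bound~\cite{BZ76}. The outlier location $\lambda+1/\lambda$ is well known~\cite{FP07}, with non-asymptotic bounds in~\cite{Pen12,SER18}. Our derivation of it is close in spirit to the band models of Bloemendal and Vir\'ag~\cite{BV16}, and to the representation of a semicircular variable as a shift plus its adjoint~\cite{VDN92}.

\section{Statement of Main Results}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\F$ for the Frobenius norm, and $\langle A,B\rangle=\mathrm{tr}(A^\top B)$. The eigenvalues of a symmetric matrix $M$ are $\lambda_1(M)\ge\dots\ge\lambda_d(M)$. The letters $c,C$ denote positive universal constants whose values may change between occurrences.

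\begin{defn}[Query Model]
An algorithm with $T$ queries picks $v_1,\dots,v_T\in\R^d$ in turn and receives $Mv_j$ after picking $v_j$. It then returns $\Vhat\in\R^{d\times r}$ with orthonormal columns. Each choice is a measurable function of the earlier responses and of a random seed independent of the input.
\end{defn}

\begin{defn}[Gaussian Orthogonal Ensemble]
$\GOE(d)$ is the law on symmetric $d\times d$ matrices with density proportional to $\exp(-\frac d4\|W\|_\F^2)$. It is invariant under orthogonal conjugation. Its entries on and above the diagonal are independent centered Gaussians, with variance $2/d$ on the diagonal and $1/d$ off it.
\end{defn}

Given $g\in(0,1)$, set
\begin{equation}\label{eq:params}
\lambda:=\frac{1+\sqrt{g(2-g)}}{1-g},\qquad \theta:=\lambda+\frac1\lambda=\frac2{1-g}.
\end{equation}
Then $g=(\lambda-1)^2/(\lambda^2+1)$, and hence
\begin{equation}\label{eq:rootg}
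\sqrt g\le1-1/\lambda .
\end{equation}
Throughout, $W\sim\GOE(d)$, the matrix $U\in\R^{d\times r}$ is independent of $W$ with i.i.d.\ $\calN(0,1/d)$ entries, and
\[
M:=W+\lambda UU^\top .
\]
The hard distribution is the law of $M$ conditioned on the event
\[
\Egood:=\Big\{\|U\|\le2,\quad\|W\|\le(1-0.9g)\theta,\quad|\sigma_i(M)-\theta|\le0.1g\theta\ \text{ for all }i\le r\Big\}.
\]

\begin{prop}[Finite Sample Eigengap]\label{prop:spec}
If $d\ge Crg^{-9/2}$, then $\Pr[\Egood]\ge1/2$. On $\Egood$ we have $\gap_r(M)\ge0.8g$.
\end{prop}

The proof is in Section~\ref{sec:spec}. We can now state the quantitative form of the lower bound.

\begin{thm}\label{thm:tech}
Let $g\in(0,1)$ and let $d$ be as in Proposition~\ref{prop:spec}. Every algorithm with $T$ queries satisfies
\[
\Pr\Big[\langle\Vhat,|M|\Vhat\rangle\ge\Big(1-\frac g4\Big)\sum_{i=1}^r\sigma_i(M)\ \Big|\ \Egood\Big]\le C\exp\Big(T+r-c\,d\,g^3\lambda^{-6(T/r+1)}\Big).
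\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $g\le1/2$ we have $\lambda\le4$ and $\log\lambda\le\sqrt{2g}+2g\le3\sqrt g$. The hypotheses on $T$ and $d$ therefore give
\[
\lambda^{6(T/r+1)}\le4^6d^{1/4},\qquad g^3\ge(C_0/d)^{1/4},\qquad T+r\le d^{1/12}\Big(1+\frac{\log d}{72}\Big)\le\sqrt d .
\]
For $C_0$ large, Proposition~\ref{prop:spec} applies, and the bound in Theorem~\ref{thm:tech} is at most $C\exp\big((1-c4^{-6}C_0^{1/4})\sqrt d\big)\le e^{-\sqrt d}$.
\end{proof}

\section{Proof Roadmap}

\subsection{Notation}

Our estimates involve a number $N$ of vectors and an error level $\delta$, always subject to
\begin{equation}\label{eq:standing}
0<\delta\le1,\qquad r\le N\le d\delta^2 .
\end{equation}
\emph{With high probability} means with probability at least $1-Ce^{-d\delta^2}$. The symbol $O(x)$ stands for a scalar or matrix of operator norm at most $Cx$. We use four standard facts. In the first three, the conclusion holds with probability at least $1-2e^{-d\delta^2}$.
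\begin{enumerate}
\item[(F1)] If $A\in\R^{d\times n}$ has i.i.d.\ $\calN(0,1/d)$ entries and $n\le2d\delta^2$, then $A^\top A=I+O(\delta)$ \cite[Theorem 4.6.1]{Ver18}.
\item[(F2)] If $A\in\R^{N\times N}$ has independent centered Gaussian entries with variances in $[0,2/d]$, then $A=O(\delta)$ \cite[Theorem 4.4.5]{Ver18}.
\item[(F3)] $\|W\|\le2+2\delta$ \cite[Theorem II.11]{DS01}.
\item[(F4)] The unit sphere of $\R^n$ has a $1/4$-net of size at most $9^n$. Any matrix satisfies $\|A\|\le2\max_{x,e}x^\top Ae$, where $x$ and $e$ range over $1/4$-nets of the two unit spheres \cite[Corollary 4.2.13 and Section 4.4.1]{Ver18}.
\end{enumerate}

For orthonormal $v_1,\dots,v_N$ we write
\[
V:=[v_1|\cdots|v_N],\qquad\Pi_k:=\sum_{j\le k}v_jv_j^\top,\qquad P_k:=I-\Pi_k .
\]
To \emph{orthonormalize} a list of at most $d$ vectors means to run Gram--Schmidt on it. Whenever a vector lies in the span of its predecessors, we substitute the first standard basis vector outside that span.

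\subsection{Reduction from Eigenvector Computation to Estimating $U$}

A successful output must overlap with $U$ in more than half of its directions.

\begin{lem}\label{lem:reduction}
On $\Egood$, if $\langle\Vhat,|M|\Vhat\rangle\ge(1-g/4)\sum_{i\le r}\sigma_i(M)$, then more than $r/2$ singular values of $U^\top\Vhat$ exceed $g/20$.
\end{lem}

\begin{proof}
Multiplying $\Vhat$ on the right by an orthogonal matrix changes neither the hypothesis nor the conclusion. So we may assume that the singular values of $U^\top\Vhat$ are the numbers $\|U^\top v\|$, as $v$ ranges over the columns of $\Vhat$. Every column has $v^\top|M|v\le\|Mv\|\le(1+0.1g)\theta$. A column with $\|U^\top v\|\le g/20$ has
\[
v^\top|M|v\le\|Mv\|\le\|W\|+\lambda\|U\|\,g/20\le(1-0.8g)\theta .
\]
If at least half of the columns were of this kind, we would get
\[
\langle\Vhat,|M|\Vhat\rangle\le(1-0.35g)r\theta<(1-g/4)(1-0.1g)r\theta\le(1-g/4)\sum_{i\le r}\sigma_i(M).\qedhere
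\]
\end{proof}

Next we put the algorithm in a normal form. Call $v_1,\dots,v_N$ a \emph{query sequence} if it is orthonormal and each $v_j$ is a measurable function of $Mv_1,\dots,Mv_{j-1}$.

\begin{obs}\label{obs:normal}
If $N:=T+r\le d$, we may assume that the algorithm plays a query sequence $v_1,\dots,v_N$ with $\Vhat\Vhat^\top\preceq\Pi_N$.
\end{obs}

Indeed, conditioning on the seed makes the algorithm deterministic. Append the columns of $\Vhat$ as $r$ further queries, and orthonormalize the queries as they are made. The original responses can be recovered from the new ones by linearity.

\subsection{Lower Bounding the Estimation Problem}

The following theorem, proved in Section~\ref{sec:est}, limits the overlap that a query sequence can reach.

\begin{thm}\label{thm:est}
There is a universal constant $K\ge1$ such that, under~\eqref{eq:standing}, every query sequence satisfies with high probability
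\[
\det\Big(I+\frac g{K\delta^2}\,U^\top\Pi_NU\Big)\le\lambda^{3N}.
\]
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:tech}]
Put $N:=T+r$ and $\delta^2:=g^3\lambda^{-6N/r}/(400K)$. We must bound the conditional success probability by $Ce^{N-d\delta^2}$. This is trivial if $N>d\delta^2$. Otherwise~\eqref{eq:standing} holds and Observation~\ref{obs:normal} applies.

Suppose that $\Egood$ holds and the algorithm succeeds. By Lemma~\ref{lem:reduction}, more than $r/2$ eigenvalues of $U^\top\Pi_NU\succeq U^\top\Vhat\Vhat^\top U$ exceed $g^2/400$. The determinant in Theorem~\ref{thm:est} then exceeds $(g^3/(400K\delta^2))^{r/2}=\lambda^{3N}$, which has probability at most $Ce^{-d\delta^2}$. Now divide by $\Pr[\Egood]\ge1/2$.
\end{proof}

\subsection{Triangular Structure from Orthogonal Queries}

We close this section with the lemma on which both remaining proofs rely. Call an orthonormal sequence $v_1,\dots,v_N$ \emph{adapted} if each $v_j$ is a measurable function of $U,Wv_1,\dots,Wv_{j-1}$. Query sequences are adapted, by induction on $j$, since $Mv_i=Wv_i+\lambda UU^\top v_i$. Define
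\[
S:=\sum_{j\le N}P_jWv_jv_j^\top,\qquad D:=\sum_{j\le N}(v_j^\top Wv_j)\,v_jv_j^\top .
\]
Expanding $P_{j-1}WP_{j-1}-P_jWP_j$ with $P_{j-1}=P_j+v_jv_j^\top$, and summing over $j$, gives
\begin{equation}\label{eq:decomp}
W=S+S^\top+D+P_NWP_N .
\end{equation}

\begin{lem}[The triangular part is nearly an isometry]\label{lem:tri}
Under~\eqref{eq:standing}, every adapted sequence satisfies with high probability
\[
U^\top U=I+O(\delta),\qquad S^\top S=\Pi_N+O(\delta),\qquad S^\top U=O(\delta),\qquad D=O(\delta).
\]
In particular, $\|U\|$ and $\|S\|$ are at most $1+O(\delta)$.
\end{lem}

\begin{proof}
Let $\calF_j$ be the $\sigma$-algebra generated by $U,Wv_1,\dots,Wv_j$, and let $W'$ be an independent copy of $W$. We show by induction that, given $\calF_j$, the matrix $P_jWP_j$ has the law of $P_jW'P_j$. This is clear for $j=0$. Assume it for $j-1$ and condition on $\calF_{j-1}$, which fixes $v_1,\dots,v_j$. Write $P_{j-1}WP_{j-1}$ in an orthonormal basis of the range of $P_{j-1}$ that starts with $v_j$. By orthogonal invariance, the corner entry, the rest of the first column, and the remaining block are independent, with laws
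\[
v_j^\top Wv_j\sim\calN(0,2/d),\qquad y_j:=P_jWv_j\sim\calN(0,P_j/d),\qquad P_jWP_j\sim P_jW'P_j .
\]
The vector $\Pi_{j-1}Wv_j=\sum_{i<j}\langle Wv_i,v_j\rangle v_i$ is already $\calF_{j-1}$-measurable. So passing to $\calF_j$ reveals only the first two of these three pieces, which completes the induction.

It follows that the numbers $v_j^\top Wv_j$ are i.i.d.\ $\calN(0,2/d)$, and (F2) applied to $V^\top DV$ gives $D=O(\delta)$.

Next, $S=YV^\top$ with $Y:=[y_1|\cdots|y_N]$. We fill in the missing coordinates of the $y_j$. Let $\Gamma\in\R^{N\times N}$ be upper triangular and independent of $(W,U)$, with i.i.d.\ $\calN(0,1/d)$ entries on and above the diagonal. Put $Z:=Y+V\Gamma$. Condition on $\calF_{j-1}$ and the first $j-1$ columns of $\Gamma$, which fixes $U$ and the first $j-1$ columns of $Z$. Then the $j$-th column $y_j+\sum_{i\le j}\Gamma_{ij}v_i$ is a centered Gaussian with covariance $(P_j+\Pi_j)/d=I/d$. Hence the $d\times(r+N)$ matrix $[U|Z]$ has i.i.d.\ $\calN(0,1/d)$ entries.

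By (F1), its Gram matrix is $I+O(\delta)$. By (F2), $Y=Z+O(\delta)$. So the Gram matrix of $[U|Y]$ is also $I+O(\delta)$, and its blocks give the first three claims.
\end{proof}

\section{Proof of Theorem~\ref{thm:est}}\label{sec:est}

We first establish the left half of~\eqref{eq:idea}, and then combine it with Lemma~\ref{lem:tri}.

\subsection{Translating the Plant}

\begin{lem}\label{lem:shift}
Assume~\eqref{eq:standing}, and let $V\in\R^{d\times N}$ have orthonormal columns and be any measurable function of $M$. Then with high probability
\[
V^\top(\lambda WU-U)=O(\lambda\delta).
\]
\end{lem}

\begin{proof}
The pair $(M,U)$ has the everywhere positive density
\[
p(M,U)\propto\exp\Big(-\frac d2\|U\|_\F^2-\frac d4\|M-\lambda UU^\top\|_\F^2\Big).
\]
Fix unit vectors $x\in\R^N$ and $e\in\R^r$, and set
\[
H:=\frac\delta\lambda\,Vxe^\top,\qquad\Lambda:=\frac{p(M,U+H)}{p(M,U)} .
\]
Since $H$ depends on $M$ alone, integrating first over $U$ gives $\Exp\Lambda=\iint p(M,U+H)\,\mathrm dU\,\mathrm dM=1$. By Markov's inequality, $\log\Lambda\le6d\delta^2$ except with probability $e^{-6d\delta^2}$. The nets in (F4) contain at most $9^{N+r}\le e^{5d\delta^2}$ pairs $(x,e)$. So with high probability this bound holds for all of those pairs, and, by (F1) and (F3), $\|U\|$ and $\|W\|$ are $O(1)$.

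With $M$ held fixed, replacing $U$ by $U+H$ replaces $W$ by $W-\lambda E$, where $E:=UH^\top+HU^\top+HH^\top$. Expanding the squares,
\[
\frac1d\log\Lambda=\langle\lambda WU-U,H\rangle-\frac12\|H\|_\F^2+\frac\lambda2\langle W,HH^\top\rangle-\frac{\lambda^2}4\|E\|_\F^2 .
\]
We have $\|H\|_\F=\delta/\lambda\le1$ and $\|E\|_\F\le(2\|U\|+1)\delta/\lambda$, so the last three terms are $O(\delta^2)$. Therefore
\[
\frac\delta\lambda\,x^\top V^\top(\lambda WU-U)e=\langle\lambda WU-U,H\rangle\le C\delta^2
\]
for all pairs in the nets, and (F4) finishes the proof.
\end{proof}

\subsection{Growth of the Overlap}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
A query sequence is adapted and is a function of $M$. So with high probability the conclusions of Lemmas~\ref{lem:tri} and~\ref{lem:shift} both hold. The rest of the argument is deterministic.

Let $1\le k\le N$. Since $\Pi_kP_j=0$ for $j\ge k$, we have $\Pi_kS=\Pi_kS\Pi_{k-1}$ and $\Pi_kP_N=0$. Lemma~\ref{lem:shift}, followed by~\eqref{eq:decomp} and Lemma~\ref{lem:tri}, gives
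\[
\lambda^{-1}\Pi_kU=\Pi_kWU+O(\delta)=\Pi_kS\,\Pi_{k-1}U+O(\delta).
\]
Recall that $\|S\|,\|U\|\le1+O(\delta)$. Hence there is a universal $K\ge1$ such that, for all unit $e\in\R^r$,
\begin{equation}\label{eq:growth}
\|\Pi_kUe\|\le\lambda\big(\|\Pi_{k-1}Ue\|+\sqrt K\delta\big).
\end{equation}

Put $\Delta:=K\delta^2/g$ and $a:=\|\Pi_{k-1}Ue\|$. By~\eqref{eq:rootg}, $\sqrt K\delta\le(1-\frac1\lambda)\sqrt\Delta$. So~\eqref{eq:growth} and convexity of the square give
\[
\|\Pi_kUe\|^2\le\lambda^2\Big(\tfrac1\lambda\cdot\lambda a+\big(1-\tfrac1\lambda\big)\sqrt\Delta\Big)^2\le\lambda^3a^2+(\lambda^3-\lambda^2)\Delta\le\lambda^3(a^2+\Delta)-\Delta .
\]
In other words, the matrices $B_k:=I+U^\top\Pi_kU/\Delta$ satisfy $B_k\preceq\lambda^3B_{k-1}$. But $B_k-B_{k-1}$ has rank at most one. Thus $B_{k-1}^{-1/2}B_kB_{k-1}^{-1/2}$ has $r-1$ eigenvalues equal to $1$, and its remaining eigenvalue is at most $\lambda^3$. We conclude that $\det B_k\le\lambda^3\det B_{k-1}$. Since $B_0=I$, this gives $\det B_N\le\lambda^{3N}$.
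\end{proof}

\section{Spectrum of the Deformed Wigner Model}\label{sec:spec}

It remains to locate the top eigenvalues of $M$. An adapted sequence may depend on $U$, so we can apply Lemma~\ref{lem:tri} to the block Lanczos basis started at $U$.

\begin{proof}[Proof of Proposition~\ref{prop:spec}]
Let $c_0>0$ be a sufficiently small universal constant; the constants in $O(\cdot)$ below do not depend on it. Set
\[
\eta:=c_0g,\qquad\delta:=\eta\sqrt g,\qquad L:=\lceil1/\delta\rceil,\qquad N:=rL .
\]
Assume $d\ge2r/\delta^3=2c_0^{-3}rg^{-9/2}$. Then~\eqref{eq:standing} holds, and $d\delta^2\ge2/c_0$.

Obtain $v_1,\dots,v_N$ by orthonormalizing the $r$ columns of $U$ followed by $Wv_1,\dots,Wv_{N-r}$, so that $v_{j+r}$ comes from $Wv_j$. This sequence is adapted. For small $c_0$, the conclusions of Lemma~\ref{lem:tri} and (F3) hold together with probability at least $1/2$. We show that they imply $\Egood$. By~\eqref{eq:params} and~\eqref{eq:rootg}, they give
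\[
\|U\|\le2,\qquad\|W\|\le2+2\delta\le(1-0.9g)\theta,\qquad\|S/\lambda\|\le(1-\sqrt g)(1+O(\delta))\le1-\sqrt g/2 .
\]

Our approximate eigenvectors are the columns of
\[
X:=\sum_{\ell=0}^{L-1}(S/\lambda)^\ell U .
\]
For $j\le N-r$, the vector $Sv_j=Wv_j-\Pi_jWv_j$ lies in the span of $v_1,\dots,v_{j+r}$. By induction, for $\ell<L$ the columns of $S^\ell U$ lie in the span of $v_1,\dots,v_{(\ell+1)r}$. Hence $\Pi_NX=X$. Moreover,
\[
\delta\|X\|\le\frac{4\delta}{\sqrt g}=4\eta,\qquad\|(S/\lambda)^LU\|\le2e^{-L\sqrt g/2}\le\frac4{L\sqrt g}\le4\eta .
\]
The sum $X-SX/\lambda$ telescopes to $U-(S/\lambda)^LU$, so
\[
X=U+SX/\lambda+O(\eta).
\]
Multiplying this on the left by $U^\top$ and by $S^\top$, and using Lemma~\ref{lem:tri}, we find
\[
U^\top X=I+O(\eta),\qquad S^\top X=X/\lambda+O(\eta).
\]
Substituting the last two displays into~\eqref{eq:decomp} yields
\[
MX=SX+S^\top X+DX+\lambda UU^\top X=\lambda(X-U)+X/\lambda+\lambda U+O(\lambda\eta)=\theta X+O(\theta\eta).
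\]

For small $c_0$ we have $\|Xe\|\ge\|U^\top Xe\|/2\ge\|e\|/4$ for all $e\in\R^r$. So the range of $X$ has dimension $r$, and every $x$ in it satisfies
\[
\|(M-\theta I)x\|\le C\theta\eta\|x\|\le0.1g\theta\|x\| .
\]
By the Courant--Fischer theorem applied to $(M-\theta I)^2$, at least $r$ eigenvalues of $M$, counted with multiplicity, lie within $0.1g\theta$ of $\theta$. On the other hand, $M-W$ has rank at most $r$, so
\[
\sigma_{r+1}(M)\le\|W\|\le(1-0.9g)\theta .
\]
The eigenvalues just found are therefore $\sigma_1(M),\dots,\sigma_r(M)$, and $\Egood$ holds.

Finally, the last display is valid on all of $\Egood$. On that event, $\gap_r(M)\ge1-\frac{1-0.9g}{1-0.1g}\ge0.8g$.
\end{proof}

\end{document}
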